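# Possible and necessary optimality of elements in planar and general networks with interval weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the optimality of a single element in network problems with interval weights. Kasperski and Zieliński proved that deciding whether an arc can lie on a shortest path is strongly NP-complete in acyclic digraphs and NP-complete in planar ones. We prove strong NP-completeness in acyclic planar digraphs of maximum degree 3, even if all arcs have the same interval $[a,b]$, for any fixed rationals $0<a<b$. Strong NP-completeness follows for planar assignment and planar minimum $s$–$t$ cut. We also answer their three questions on necessary optimality. This problem is strongly coNP-complete for assignments, even planar ones, and for minimum $s$–$t$ cuts. If the tested element has a positive upper bound, it is polynomially solvable for shortest paths in arbitrary directed or undirected graphs and for minimum $s$–$t$ cuts in planar digraphs.

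*Keywords:* Interval; Possible optimality; Necessary optimality; Planar graph; Computational complexity

## 1 Introduction

In a combinatorial optimization problem we look for a lightest member of a family of subsets of a finite set $E$. Suppose that for each weight we know only an interval containing it. An element is *possibly optimal* if it belongs to an optimal solution for some choice of the weights, and *necessarily optimal* if it does so for every choice. Both notions are used to preprocess minmax regret problems and to evaluate solutions under fuzzy weights [12]. We write POSS $\mathcal P$ and NEC $\mathcal P$ for the two recognition problems associated with a problem $\mathcal P$.

Chanas and Zieliński proved that POSS LONGEST PATH is strongly NP-complete in acyclic digraphs [1] and NP-complete in planar ones [2]. Kasperski and Zieliński [12, Theorems 2, 3, 5] obtained the same two statements for SHORTEST PATH. They deduced strong NP-completeness for MINIMUM ASSIGNMENT and NP-completeness for planar MINIMUM S-T CUT. None of these planar results gives hardness in the strong sense. Hardness of possible optimality for the three problems also appears in a working paper of Lai and Orlin [14], which we know through the account in [8]. The latter paper treats NP-hard underlying problems. On the positive side, possible membership in a shortest path *tree* can be tested in polynomial time [15].

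Less is known about necessary optimality. NEC SHORTEST PATH is polynomially solvable in acyclic digraphs by the methods of Fortin et al. [5]. Its complexity in general graphs, and that of NEC MINIMUM ASSIGNMENT and NEC MINIMUM S-T CUT, were left open in [12]. We are not aware of a later solution.

In this paper we strengthen all three hardness theorems of [12] and answer these questions. In the table, $f$ is the tested element, $\overline w_f$ is its upper bound, and $0<a<b$ are any fixed rationals.

| Problem | Possible optimality | Necessary optimality |
|---|---|---|
| Shortest path | NP-complete in acyclic planar digraphs of degree at most 3, all intervals $[a,b]$ (Theorem 1) | Time $O(m+n\log n)$ in all directed or undirected graphs, if $\overline w_f>0$ (Theorem 2) |
| Assignment | NP-complete in planar graphs of degree at most 3, intervals $[0,0]$ and $[1,2]$ (Theorem 3) | coNP-complete under the same restrictions (Theorem 3) |
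| Minimum $s$–$t$ cut | NP-complete in planar digraphs, all intervals $[a,b]$ (Theorem 4) | Strongly coNP-complete (Theorem 5); polynomial in planar digraphs, if $\overline w_f>0$ (Theorem 6) |

Theorem 1 is the main result. It also gives a strong additive inapproximability bound. Moreover, unless P = NP, it determines the minor-closed classes on which POSS SHORTEST PATH for acyclic digraphs has a pseudopolynomial algorithm.

The paper has the following structure. Section 2 introduces the notation and two tools for necessary optimality. Section 3 treats the three network problems in turn. Section 4 gives the consequences for fuzzy weights.

## 2 Interval combinatorial optimization problem

Let $\Phi\subseteq 2^E$ be a nonempty set of feasible solutions. Each $e\in E$ has an interval $W_e=[\underline w_e,\overline w_e]$ with nonnegative rational bounds. A *configuration* is a vector $\mathbf w$ with $w_e\in W_e$ for all $e$. We write $F(X,\mathbf w)=\sum_{e\in X}w_e$ and $F^*(\mathbf w)=\min_{X\in\Phi}F(X,\mathbf w)$. The *deviation* of an element $f$ is
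$$\delta_f(\mathbf w)=\min_{Y\in\Phi,\ f\in Y}F(Y,\mathbf w)-F^*(\mathbf w).$$
Its minimum and maximum over all configurations are $\underline\delta_f$ and $\overline\delta_f$. Thus $f$ is possibly optimal when $\underline\delta_f=0$, and necessarily optimal when $\overline\delta_f=0$.

The configuration $\mathbf w_X^-$ takes the lower bounds on $X$ and the upper bounds elsewhere. It maximizes $F(Y,\mathbf w)-F(X,\mathbf w)$ for all $Y$ simultaneously, which gives the following standard facts.

**Proposition 1.** *An element $f$ is possibly optimal if and only if some solution $X\ni f$ is optimal under $\mathbf w_X^-$. It fails to be necessarily optimal if and only if some solution $X\not\ni f$ satisfies $F(X,\mathbf w_X^-)<F(Y,\mathbf w_X^-)$ for all solutions $Y\ni f$.*

Hence POSS $\mathcal P$ is in NP for our three problems. For assignments and cuts, a lightest solution containing $f$ can be found in polynomial time, so NEC $\mathcal P$ is in coNP.

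Throughout, $n$ and $m$ denote the numbers of nodes and arcs. Parallel arcs are allowed, and the degree of a node counts all incident arcs. Running times count arithmetic operations and comparisons, and in algorithms we assume that the bounds have been scaled to integers.

### 2.1 A characterization of necessarily optimal elements

Assume that the bounds are integers and $\overline w_f\ge1$, and put $c=\overline w_f-1$. A *trial vector* is an integer vector $\mathbf w$ with $w_f=c$ and $w_e\in W_e$ for $e\ne f$. It is a *witness* if some optimal solution under $\mathbf w$ avoids $f$. Let $\mathbf h$ be the largest trial vector. A witness is *maximal* if no other witness dominates it coordinatewise.

**Lemma 1.**

*(i) The element $f$ is necessarily optimal if and only if there is no witness.*

*(ii) The vector $\mathbf h$ is a witness if and only if $F^*(\mathbf h)=F^*(\overline{\mathbf w})$.*

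*(iii) Let $\mathbf w$ be a maximal witness and let $w_e<h_e$. Then every optimal solution under $\mathbf w$ that avoids $f$ contains $e$. Furthermore, some optimal solution under $\mathbf w$ contains $f$ and avoids $e$.*

*Proof.* (i) Raising $w_f$ by one in a witness gives a configuration in which no optimal solution contains $f$. Conversely, let $X$ be as in the second part of Proposition 1. The inequalities there hold with a margin of at least one. So lowering the weight of $f$ by one in $\mathbf w_X^-$ gives a witness.

(ii) Passing from $\mathbf h$ to $\overline{\mathbf w}$ adds one to the weight of exactly those solutions that contain $f$. The optimal value is therefore unchanged precisely when some optimal solution avoids $f$.

(iii) Increase $w_e$ by one. The resulting trial vector $\mathbf w'$ is not a witness. Let $X\not\ni f$ be optimal under $\mathbf w$ and let $Y$ be optimal under $\mathbf w'$. Then $f\in Y$, and $X$ is not optimal under $\mathbf w'$. Hence
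$$F(X,\mathbf w)\le F(Y,\mathbf w)\le F(Y,\mathbf w')\le F(X,\mathbf w')-1\le F(X,\mathbf w).$$
Equality holds throughout. So $Y$ is optimal under $\mathbf w$, $e\notin Y$ and $e\in X$. $\square$

### 2.2 Potentials and admissible arcs

Both of our polynomial algorithms for necessary optimality reduce to one auxiliary problem. Let $H$ be a strongly connected digraph with a distinguished arc $g=(u,v)$. Each arc $e$ carries integers $\alpha_e\le\beta_e$, where $\beta_e\ge0$.

A *potential* is an integer function $\varphi$ on the nodes such that $\varphi(y)-\varphi(x)\le\beta_e$ for every arc $e=(x,y)$, with equality for $g$. An arc $e=(x,y)\neq g$ is *admissible* for $\varphi$ if $\varphi(y)-\varphi(x)\ge\alpha_e$. A path or cycle is admissible if all its arcs are.

The equality on $g$ confines the value at each node to a window. This allows us to use labeling in the style of shortest paths with time windows [3].

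**Lemma 2.**

*(a) If all $\alpha_e\ge0$, one can decide in $O(m+n\log n)$ time whether some potential has an admissible path between given nodes $s$ and $t$.*

*(b) One can decide in $O(n^2m)$ time whether some potential has an admissible cycle.*

*Proof.* Let $d$ be the distance in $H$ with respect to $\beta$. If $d(u,v)<\beta_g$, there is no potential. Otherwise
$$L(z)=\beta_g-d(z,v),\qquad U(z)=d(u,z)$$
are potentials, and they agree at $u$ and $v$. We normalize all potentials by $\varphi(u)=0$. Every potential then satisfies $L\le\varphi\le U$.

For $e=(x,y)\ne g$ let $T_e(\tau)=\max\{L(y),\tau+\alpha_e\}$ if this number is at most $U(y)$, and let $T_e(\tau)=\infty$ otherwise. The function $T_e$ is nondecreasing. A *labeling* $\theta$ gives each node $z$ either an integer in $[L(z),U(z)]$ or $\infty$. It is *closed* if $\theta(y)\le T_e(\theta(x))$ for all $e=(x,y)\neq g$.

We claim that $\varphi=\min\{\theta,U\}$ is a potential whenever $\theta$ is closed. Since $L\le\varphi\le U$, equality holds on $g$. Let $e=(x,y)\ne g$. If $\theta(x)=\infty$, then
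$$\varphi(y)\le U(y)\le U(x)+\beta_e=\varphi(x)+\beta_e.$$
If $\theta(x)$ is finite, then
$$\varphi(y)\le\max\{L(y),\theta(x)+\alpha_e\}\le\theta(x)+\beta_e=\varphi(x)+\beta_e,$$
because $L(y)\le L(x)+\beta_e\le\theta(x)+\beta_e$. This proves the claim. Note that $e$ is admissible for $\varphi$ whenever $T_e(\theta(x))\le\theta(y)<\infty$.

(a) Here $T_e(\tau)\ge\tau$. We can thus run Dijkstra's algorithm from the label $\theta(s)=L(s)$, relaxing each arc $e\ne g$ by $T_e$. The final labeling is closed. If $\theta(t)<\infty$, the tree path to $t$ is admissible for $\min\{\theta,U\}$. Conversely, if a potential $\psi$ has an admissible $s$–$t$ path, induction along this path gives $\theta\le\psi$ at its nodes. So $\theta(t)<\infty$.

(b) For each node $p$, start with $\theta_0(p)=L(p)$ and $\theta_0=\infty$ elsewhere, and compute
$$\theta_{i+1}(y)=\min_{e=(x,y)\ne g}T_e(\theta_i(x)).$$
Accept if $\theta_i(p)=L(p)$ for some $p$ and some $1\le i\le n$. This takes $O(n^2m)$ time.

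Suppose that a potential $\psi$ has an admissible simple cycle $C$. Let $\eta\geq 0$ be the minimum of $\psi-L$ on $C$, attained at $p$. By induction, the $i$th node $z$ after $p$ on $C$ satisfies $\theta_i(z)\le\psi(z)-\eta$. Hence $\theta_{|C|}(p)=L(p)$, and we accept.

Suppose now that we accept with $p$ and $i$. Call a labeling *supported* if every node $y$ with a finite label has an entering arc $e=(x,y)\ne g$ with $T_e(\theta(x))\le\theta(y)$. The labeling $\theta=\min\{\theta_1,\dots,\theta_i\}$ is finite at $p$. It is supported, since it also satisfies $\theta\le\theta_0$.

While some arc $e=(x,y)\neq g$ has $\theta(y)>T_e(\theta(x))$, lower $\theta(y)$ to $T_e(\theta(x))$. By monotonicity the labeling stays supported. Labels are integers bounded below, so we reach a labeling that is both closed and supported. For the potential $\min\{\theta,U\}$, each node with a finite label is entered by an admissible arc from a node with a finite label. Therefore an admissible cycle exists. $\square$

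## 3 Evaluating the optimality of elements

### 3.1 The shortest path problem

Here $\Phi$ consists of the simple $s$–$t$ paths of a graph $G$. If $G$ is acyclic and all arcs have the same interval $[a,b]$, possible optimality is easy to decide when $a=0$ or $a=b$. We show that every other choice is hard.

**Theorem 1.** *Fix rationals $0<a<b$. POSS SHORTEST PATH is NP-complete for acyclic planar digraphs of maximum degree 3 in which $s$ and $t$ lie on the outer face and every arc has the interval $[a,b]$. Moreover, for every fixed $\varepsilon>0$, it is NP-hard to distinguish $\underline\delta_f=0$ from $\underline\delta_f\ge a\,m^{1-\varepsilon}$ on such instances.*

In the reduction, a path through $f$ describes a sequence of vertex sets. Arcs that bypass $f$ force this sequence to be increasing. A similar use of monotone sequences occurs in the lower bounds of Lokshtanov, Marx and Saurabh [17]. Further bypassing arcs test one edge of a graph at a time, and drawing the bypasses alternately above and below the path avoids all crossings.

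*Proof.* After scaling, the interval is $[1,\rho]$ with $\rho=b/a>1$. We reduce from VERTEX COVER. Let the given graph have vertices $1,\dots,p$ and edges $J_1,\dots,J_q$, and let $k\le p$ be the bound on the size of the cover. Let $\chi(J)$ denote the incidence vector of $J$, and define vectors in $\mathbb Z^p$ by
$$\gamma^{-1}=\gamma^0=\mathbf 0,\qquad \gamma^j=-\chi(J_j)\quad(1\le j\le q),\qquad \gamma^{q+1}=\mathbf 1 .$$
Put $K=\lceil\rho\rceil+2$ and $B=2p(q+2)$. Let $M$ be the least integer with
$$M\ge K(B+2),\qquad(\rho-1)M\ge K(2B+1).\tag{1}$$
We first build a digraph $G_0$ in which every arc $e$ has a positive integer *multiplicity* $\mu_e$ and the interval $[\mu_e,\rho\mu_e]$.

*The spine.* A *cell* consists of two parallel paths of two arcs each, called *branch 0* and *branch 1*, in series with a path of three arcs, called the *stem*. The middle node of a branch is its *port*. For $j=0,\dots,q+1$, *block* $j$ is a series of cells $(j,1),\dots,(j,p)$. The blocks and the arc $f$ are connected in series, in the order
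$$s\ \cdots\ [5]\,[3]\,[1]\ \xrightarrow{\ f\ }\ [0]\,[2]\,[4]\ \cdots\ t .$$
Within each block the cell index increases away from $f$. Within each cell the stem is the part farther from $f$. All arcs point from left to right. We call this digraph the *spine*.

In branch 1 of cell $(j,i)$, the arc nearer to $f$ has the *surcharge* $\sigma_e=\gamma^j_i-\gamma^{j-1}_i$. All other spine arcs, including $f$, have $\sigma_e=0$. We set $\mu_e=M+K\sigma_e$. Since $|\sigma_e|\le2$, the total surcharge $\sigma(Q)$ of any spine path $Q$ satisfies $|\sigma(Q)|\le B$.

*The chords.* For each $j=1,\dots,q+1$ we add a family of $p+1$ arcs between blocks $j-1$ and $j$. Each is directed from its left end to its right end and has an integer *allowance* $\kappa$.

- For $i=1,\dots,p$, a *copy chord* joins the port of branch 1 of cell $(j-1,i)$ and the port of branch 0 of cell $(j,i)$. Its allowance is $-B-1$.
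- A *test chord* joins an internal node of the stem of cell $(j-1,p)$, the one farther from $f$, and an internal node of the stem of cell $(j,p)$, the one nearer to $f$. Its allowance is $-1$ if $j\le q$, and $k$ if $j=q+1$.

All spine paths between the ends of a chord $e$ have the same number $\nu$ of arcs. We set $\mu_e=\lceil(M\nu+K\kappa+1)/\rho\rceil$, which is positive by (1). Since $\rho\le K-2$,
$$M\nu+K\kappa+1\le\overline w_e\le M\nu+K(\kappa+1)-1.\tag{2}$$

*The structure of $G_0$.* The digraph is acyclic. No node meets two chords, and the maximum degree is 3.

Draw branch 0 of the cells of block $j$ above the axis of the spine if $j$ is odd, and below it if $j$ is even. Draw branch 1 on the opposite side. The ports used by family $j$ then lie above the axis for odd $j$ and below it for even $j$, and we draw the whole family on that side.

The upper families join the block pairs $(0,1),(2,3),\dots$ and the lower ones join $(1,2),(3,4),\dots$. Order the chords on one side by $j$, then by $i$, with the test chord last in its family. In this order both ends move away from $f$, so the chords are nested. Hence $G_0$ is planar, with $s$ and $t$ on the outer face.

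The arc $f$ and the chords are the only arcs from the left part to the right part, and no arc leads back. So an $s$–$t$ path either lies in the spine and contains $f$, or contains exactly one chord and avoids $f$.

A spine $s$–$t$ path $P$ is described by vectors $z^0,\dots,z^{q+1}\in\{0,1\}^p$, where $z^j_i$ is the branch taken in cell $(j,i)$. The part $P_j$ of $P$ between the ends of the $j$th test chord passes through the branches of exactly the blocks $0,\dots,j$. Summation by parts gives
$$\sigma(P_j)=\sum_{r=0}^{j}(\gamma^r-\gamma^{r-1})\cdot z^r=\gamma^j\cdot z^j+\sum_{r=0}^{j-1}\gamma^r\cdot(z^r-z^{r+1}).\tag{3}$$

**Claim A.** *If $\delta_f(\mathbf w)<1$ for some configuration $\mathbf w$, then there is a vertex cover of size at most $k$.*

Let $P$ be a lightest path through $f$. Consider a chord $e=(x,y)$ with both ends on $P$. Replacing $P[x,y]$ by $e$ saves less than one. By (2),
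$$M\nu+K\sigma(P[x,y])\le F(P[x,y],\mathbf w)<w_e+1\le M\nu+K(\kappa+1).$$
Thus $\sigma(P[x,y])\le\kappa$.

For a copy chord this inequality is impossible, so $P$ never visits both of its ends. This means that $z^0\le z^1\le\dots\le z^{q+1}$. Since $\gamma^r\le\mathbf 0$ for $r\le q$, every term of the last sum in (3) is nonnegative. The test chords now give $\gamma^j\cdot z^j\le-1$ for $1\le j\le q$, and $\mathbf 1\cdot z^{q+1}\le k$. So $z^j$ covers $J_j$, and $z^{q+1}$ is a vertex cover of size at most $k$.

**Claim B.** *If there is a vertex cover of size at most $k$, then under some configuration every shortest $s$–$t$ path contains $f$.*

Let $z$ be the incidence vector of the cover. Let $P$ be the spine path with $z^j=z$ for all $j$, and take $\mathbf w=\mathbf w_P^-$. In each cell, the branch used by $P$ weighs at most $2M+2K$ and the other weighs at least $\rho M+M-2K$. By (1), $P$ is a shortest spine path.

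For a node $x$ on $P$ let $x'=x$. For a port $x$ off $P$ let $x'$ be the other port of its cell. The arc that joins such a port to the side away from $f$ weighs $\rho M$, whereas the corresponding arc at $x'$ weighs $M$.

Consider an $s$–$t$ path through a chord $(x,y)$, and let $\xi\in\{0,1,2\}$ be the number of ends of the chord that are off $P$. The two spine parts of this path together weigh at least
$$F(P[s,x'],\mathbf w)+F(P[y',t],\mathbf w)+\xi(\rho-1)M.$$
By (2), the path is heavier than $P$ by at least
$$K\bigl(\kappa-\sigma(P[x',y'])\bigr)+1+\xi(\rho-1)M.\tag{4}$$
For the $j$th test chord, (3) gives $\sigma(P_j)=\gamma^j\cdot z\le\kappa$, so (4) is at least one. For a copy chord we have $\xi=1$ and $\kappa-\sigma(P[x',y'])\ge-2B-1$, so (4) is at least one by (1). This proves Claim B.

Finally, replace each arc $e$ by a path of $\mu_e$ arcs with the interval $[1,\rho]$, and let $f$ be the first arc of its path. The weight of the new path ranges over exactly $[\mu_e,\rho\mu_e]$, so both claims remain valid. All multiplicities are $O(p^2q^2)$, and the reduction is polynomial.

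If the resulting digraph has $m_0$ arcs, replace each of them by a path of $R=m_0^{\lceil1/\varepsilon\rceil}$ arcs with the interval $[1,\rho]$. This multiplies $\underline\delta_f$ by $R$, and $R\ge(Rm_0)^{1-\varepsilon}$. The second assertion follows. $\square$

Strong NP-completeness also holds for undirected planar graphs of maximum degree 3, with nonidentical intervals. Take a topological numbering $\iota$ and an integer $N$ exceeding the sum of all upper bounds. Add $N(\iota(y)-\iota(x))$ to both bounds of each arc $(x,y)$, and forget the directions. All directed $s$–$t$ paths gain the same amount, while every other $s$–$t$ path gains at least $2N$ more. So the shortest paths do not change.

The next proposition shows that unbounded treewidth is needed in Theorem 1.

**Proposition 2.** *In an acyclic digraph of treewidth $\tau\geq1$ with integer bounds at most $W\ge1$, POSS SHORTEST PATH can be solved in $((n+m)W)^{O(\tau)}$ time.*

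*Proof.* Delete the nodes not reachable from $s$. An $s$–$t$ path $P$ is possibly optimal if and only if there is $\varphi:V\to\{0,\dots,nW\}$ such that $\varphi(y)-\varphi(x)\le\overline w_e$ on all arcs $e=(x,y)$ and $\varphi(y)-\varphi(x)\ge\underline w_e$ on $P$. In one direction, take the distances from $s$ under $\mathbf w_P^-$. In the other, use the differences of $\varphi$ as the weights on $P$ and the upper bounds elsewhere.

Let every node choose its value of $\varphi$ and either no arc, or one entering and one leaving arc. The exceptions are $s$, which chooses just one leaving arc, and $t$, which chooses just one entering arc. Require that each arc be chosen by both of its ends or by neither, and that $f$ be chosen. By acyclicity, the chosen arcs form an $s$–$t$ path through $f$.

All these conditions, including the inequalities on $\varphi$, involve only two adjacent nodes. Each node has polynomially many choices in $n$, $m$ and $W$. Dynamic programming over a tree decomposition [7] gives the bound. $\square$

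**Corollary 1.** *Consider POSS SHORTEST PATH in acyclic digraphs.*

*(i) On a minor-closed class of underlying graphs, the problem is strongly NP-complete if the class contains all planar graphs. Otherwise it is solvable in pseudopolynomial time.*

*(ii) On simple planar digraphs with polynomially bounded integer bounds, it is solvable in $2^{O(\sqrt n\log n)}$ time. It is not solvable in $2^{o(\sqrt n)}$ time unless the Exponential Time Hypothesis fails.*

*Proof.* A minor-closed class that omits a planar graph has bounded treewidth [19], and planar graphs have treewidth $O(\sqrt n)$ [16]. Together with Theorem 1 and Proposition 2, this gives (i) and the upper bound in (ii). For $\rho=2$, the digraph $G_0$ has $n=\Theta(pq)$ nodes and integer bounds $O(n^2)$. The hypothesis excludes a $2^{o(p+q)}$ algorithm for VERTEX COVER [11], which gives the lower bound. $\square$

We now turn to necessary optimality in graphs that may contain cycles.

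**Theorem 2.** *If $\overline w_f>0$, then NEC SHORTEST PATH can be solved in $O(m+n\log n)$ time in any directed or undirected graph.*

*Proof.* Use Lemma 1(ii) to test whether $\mathbf h$ is a witness. If it is, $f$ is not necessarily optimal. Assume that it is not, and delete the nodes not reachable from $s$.

Let $g$ be an orientation of $f$. There is one choice in a digraph and there are two in an undirected graph. Build a digraph $H$ as follows.

- Replace $f$ by $g$, with $\alpha_g=\beta_g=c$.
- Keep every other arc $e$, with $\alpha_e=\underline w_e$ and $\beta_e=\overline w_e$. An undirected edge gives two opposite arcs.
- Add an arc with $\alpha=\beta=0$ from each node other than $s$ to $s$.

If some $s$–$t$ path traverses $f$ in the direction of $g$, then $H$ is strongly connected. We discard any orientation for which $H$ is not strongly connected. We claim that a witness exists if and only if, for a remaining orientation, some potential has an admissible $s$–$t$ path.

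Let $\mathbf w$ be a maximal witness. Since $\mathbf w\ne\mathbf h$, Lemma 1(iii) gives a shortest path $Y$ containing $f$. There is also a shortest path $X$ avoiding $f$. Orient $f$ as in $Y$. The distances from $s$ under $\mathbf w$ form a potential, and $X$ is admissible for it.

Conversely, let $X$ be an admissible simple $s$–$t$ path for a potential $\varphi$. It uses neither $g$ nor an added arc. Put $w_e=\varphi(y)-\varphi(x)$ for $e=(x,y)\in X$, and $w_e=h_e$ elsewhere. This is a trial vector. Traversing any arc or edge $e$ of $G$ increases $\varphi$ by at most $w_e$. For an edge of $X$, or $f$, traversed backwards, this holds because the increase is nonpositive. Equality holds along $X$, so $X$ is a shortest path and $\mathbf w$ is a witness.

Lemma 2(a) and Lemma 1(i) complete the proof. $\square$

In digraphs the assumption $\overline w_f>0$ cannot be dropped unless P = NP. If all intervals are $[0,0]$, then $f=(u,v)$ is optimal exactly when there are node-disjoint $s$–$u$ and $v$–$t$ paths. Deciding this is NP-complete [6].

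### 3.2 The assignment problem

Here $\Phi$ is the set of perfect matchings of a bipartite graph. We use the transformation of Hoffman and Markowitz [10], as in [12]. The degree bound in Theorem 1 makes it preserve planarity, and Claim B lets us treat necessary optimality as well.

**Theorem 3.** *POSS MINIMUM ASSIGNMENT is NP-complete and NEC MINIMUM ASSIGNMENT is coNP-complete, even for planar bipartite graphs of maximum degree 3 in which every interval is $[0,0]$ or $[1,2]$.*

*Proof.* Take the digraph of Theorem 1 with $[a,b]=[1,2]$. Split every node $x\ne s,t$ into $x^{\rm in}$ and $x^{\rm out}$, joined by an edge with the interval $[0,0]$. Write $s^{\rm out}=s$ and $t^{\rm in}=t$. Each arc $(x,y)$ becomes an edge $x^{\rm out}y^{\rm in}$ with the interval $[1,2]$.

Every split node has at least one entering arc, at least one leaving arc and degree at most 3. So the new bipartite graph is planar and has maximum degree 3.

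In a perfect matching, each $x\neq s,t$ has either its splitting edge, or one entering and one leaving arc. Since the digraph is acyclic, perfect matchings correspond bijectively to $s$–$t$ paths, and weights are preserved. This proves the first assertion.

The arc $f=(u,v)$ is the only arc leaving $u$. Hence a perfect matching contains the edge $f'=u^{\rm in}u^{\rm out}$ if and only if its path avoids $f$. If the required vertex cover exists, Claim B gives a configuration under which no optimal matching contains $f'$. If it does not exist, Claim A shows that under every configuration all optimal matchings contain $f'$. So $f'$ is necessarily optimal exactly when there is no such cover. $\square$

### 3.3 The minimum s–t cut problem

For a node set $S$ of a digraph, let $\operatorname{out}(S)$ and $\operatorname{in}(S)$ be the sets of arcs leaving and entering $S$. The feasible solutions are the sets $\operatorname{out}(S)$ with $s\in S$ and $t\notin S$. We refer to such an $S$ as a cut, and say that it *contains* the arcs of $\operatorname{out}(S)$ and *avoids* all other arcs.

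Recall that a maximum flow saturates $\operatorname{out}(S)$ and vanishes on $\operatorname{in}(S)$ for every minimum cut $S$. Also, minimum cuts are closed under union and intersection [18].

The first result uses the duality argument of [12, Theorem 5].

**Theorem 4.** *For fixed rationals $0<a<b$, POSS MINIMUM S-T CUT is NP-complete for planar digraphs in which every arc has the interval $[a,b]$.*

*Proof.* Take the plane digraph of Theorem 1. Divide its outer face, by rays from $s$ and $t$, into an upper face $s^*$ and a lower face $t^*$. For each arc $e$, create an arc $e^*$ from the face on the left of $e$ to the face on its right. Add $\lfloor bm/a\rfloor+1$ parallel arcs opposite to $e^*$. Give all the new arcs the interval $[a,b]$.

Let $S$ be a set of faces with $s^*\in S$ and $t^*\notin S$. The vector with entries $\mathbf 1_S(\text{left of }e)-\mathbf 1_S(\text{right of }e)$ is a unit $s$–$t$ flow with values in $\{-1,0,1\}$. If it has a negative entry, the cut weighs more than $bm$. Otherwise, by acyclicity, it is the incidence vector of an $s$–$t$ path $P$, and $\operatorname{out}(S)=\{e^*:e\in P\}$ weighs at most $bm$. Every $s$–$t$ path arises in this way.

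So minimum cuts correspond to shortest paths under every configuration. Hence $f^*$ is possibly optimal if and only if $f$ is. $\square$

**Theorem 5.** *NEC MINIMUM S-T CUT is strongly coNP-complete, even for acyclic digraphs that become planar after the deletion of three nodes, and even if $\overline w_f>0$.*

*Proof.* In EXACT COVER BY 3-SETS we are given a family of triples in a set of $3r$ points, and we ask for $r$ disjoint triples. This problem is NP-complete even if the incidence graph of points and triples is planar [4].

Create nodes $s,t,z$, a node for each triple $C$ and a node for each point $y$. The arcs are:

- $(s,z)$ of weight $r$, and $f=(z,t)$ of weight 1;
- $(s,C)$ of weight 2 and $(z,C)$ of weight 1, for each triple $C$;
- $(C,y)$ with the interval $[0,1]$, for each $y\in C$;
- $(y,t)$ of weight 1, for each point $y$.

Deleting $s,t,z$ leaves the incidence graph. In a trial vector $f$ has weight 0. By Lemma 1(i), it suffices to show that a witness exists if and only if there is an exact cover.

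Given an exact cover, let $(C,y)$ have weight 1 if $C$ is in the cover and 0 otherwise. The cut formed by $s$ and the unused triples avoids $f$ and weighs $3r$. A flow of value $3r$ is obtained by sending to each triple of the cover two units directly and one unit through $z$. So this cut is minimum, and we have a witness.

Conversely, take a witness, a minimum cut $S$ avoiding $f$, and an integer maximum flow. Since $t\notin S$, we have $z\notin S$, so $(s,z)$ is saturated. Hence $r$ distinct arcs $(z,C)$ carry one unit each. These arcs cannot enter $S$, so the $r$ triples lie outside $S$ and their arcs $(s,C)$ are saturated. Each of these triples receives three units and sends one to each of its points. A point can pass on only one unit, so the triples are disjoint. $\square$

In planar digraphs the problem becomes tractable, wherever $s$ and $t$ are located. The reason is that the search can be restricted to a single flow value. The following lemma does not need planarity. We use the notation of Section 2.1.

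**Lemma 3.** *A witness exists if and only if there are an integer maximum flow $x$ for the capacities $\mathbf h$ and a cut $S$ avoiding $f$ such that*
$$x_e\ge\underline w_e\ \text{ for }e\in\operatorname{out}(S),\qquad x_e=0\ \text{ for }e\in\operatorname{in}(S).\tag{5}$$

*Proof.* Given $x$ and $S$, put $w_e=x_e$ on $\operatorname{out}(S)$ and $w_e=h_e$ elsewhere. This is a trial vector under which $x$ is feasible and its value equals the weight of $S$. So $S$ is a minimum cut and $\mathbf w$ is a witness.

Conversely, let $\mathbf w$ be a maximal witness, and let $S_0$ be a minimum cut under $\mathbf w$ that avoids $f=(u,v)$. We show that $F^*(\mathbf w)=F^*(\mathbf h)$. Let $\Lambda=\{e:w_e<h_e\}$; we may assume that it is nonempty. By Lemma 1(iii), each $e\in\Lambda$ is avoided by some minimum cut $S_e$, and is contained in every minimum cut that avoids $f$.

Suppose that $u\notin S_0$. The minimum cut $S_0\cap S_e$ avoids $f$, so it contains $e$. Thus the tail of $e$ lies in $S_e$. Since $S_e$ avoids $e$, the head of $e$ lies in $S_e$ too. Therefore the minimum cut $\bigcup_{e\in\Lambda}S_e$ avoids all of $\Lambda$.

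Otherwise $v\in S_0$. The minimum cut $S_0\cup S_e$ then avoids $f$, so it contains $e$. Thus the head of $e$ lies outside $S_e$, and hence so does its tail. Therefore the minimum cut $\bigcap_{e\in\Lambda}S_e$ avoids all of $\Lambda$.

In both cases some minimum cut under $\mathbf w$ has the same weight under $\mathbf h$. As $\mathbf w\le\mathbf h$, we get $F^*(\mathbf w)=F^*(\mathbf h)$. An integer maximum flow for $\mathbf w$ is therefore maximum for $\mathbf h$, and it satisfies (5) with $S=S_0$. $\square$

We combine this lemma with the classical representation of planar flows by potentials on faces [9, 13].

**Theorem 6.** *If $\overline w_f>0$, then NEC MINIMUM S-T CUT can be solved in $O((n+m)^3)$ time in planar digraphs.*

*Proof.* We first normalize the instance. A loop lies in no cut, so we may assume that there are none. By adding arcs with the interval $[0,0]$, make the plane digraph connected and give every arc an opposite arc drawn next to it. This does not change the weight of any cut.

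Let $m\ge2$ be the new number of arcs. Replace each bound $\omega$ of an arc $e\neq f$ by $2m\omega+1$, and give $f$ the precise weight $2m\overline w_f-m\ge2$. Let $X\not\ni f$ and $Y\ni f$ be solutions. The integer $\Delta=F(Y,\mathbf w_X^-)-F(X,\mathbf w_X^-)$ changes to $2m\Delta-m+\eta$, where $|\eta|\le m-1$. The new number is positive exactly when $\Delta$ is. By Proposition 1 the answer is unchanged, and now all lower bounds are positive.

Define $c$ and $\mathbf h$ for the new instance. If $\mathbf h$ is a witness, $f$ is not necessarily optimal. Otherwise every minimum cut under $\mathbf h$ contains $f$, so every maximum flow for $\mathbf h$ has $x_f=c$.

Compute an integer maximum flow $x^0$ for $\mathbf h$. Let $\ell(e)$ and $r(e)$ be the faces on the left and on the right of $e$. Integer circulations in a connected plane graph are generated by the face boundaries. So the integer maximum flows are exactly the vectors
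$$x_e=x^0_e+\varphi(\ell(e))-\varphi(r(e))\tag{6}$$
that satisfy $0\le x\le\mathbf h$, where $\varphi$ is an integer function on the faces.

Build a digraph $H$ on the faces, with two arcs for each $e$:

- a *forward* arc from $r(e)$ to $\ell(e)$, with $\alpha=\underline w_e-x^0_e$ and $\beta=h_e-x^0_e$;
- a *backward* arc from $\ell(e)$ to $r(e)$, with $\alpha=\beta=x^0_e$.

The forward arc of $f$ is the distinguished arc $g$, and for it we set $\alpha=\beta=0$. The digraph $H$ is strongly connected. Through (6), its potentials describe exactly the integer maximum flows; equality on $g$ is automatic because $x_f=c$. The forward arc of $e\ne f$ is admissible if and only if $x_e\ge\underline w_e$. The backward arc of $e$ is admissible if and only if $x_e=0$.

We claim that a witness exists if and only if some potential has an admissible cycle.

Let $x$ and $S$ be as in Lemma 3. The forward arcs of $\operatorname{out}(S)$ and the backward arcs of $\operatorname{in}(S)$ are all admissible. A walk around a face leaves $S$ as often as it enters $S$. So these arcs form a nonempty subgraph of $H$ in which each node has equal indegree and outdegree. This subgraph contains a cycle.

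Conversely, take an admissible simple cycle, and let $x$ be the flow given by its potential. The cycle cannot use both arcs of the same $e$, because $\underline w_e>0$ and $g$ is never admissible. It is therefore a simple closed curve that crosses each arc of $G$ at most once.

Let $S$ be the set of nodes on the left of this curve. The forward arcs of the cycle correspond exactly to $\operatorname{out}(S)$, and its backward arcs to $\operatorname{in}(S)$. Hence (5) holds and $f\notin\operatorname{out}(S)$. The curve crosses some arc, and either this arc or its opposite leaves $S$. By (5), the net flow out of $S$ is positive, which forces $s\in S$ and $t\notin S$. Lemma 3 now gives a witness.

The theorem follows from Lemma 2(b) and Lemma 1(i). $\square$

## 4 Fuzzy weights

Let the weights be trapezoidal fuzzy intervals with rational parameters and nonnegative supports. Let $\mathcal P^\lambda$ be the interval problem formed by their $\lambda$-cuts. By [12, Section 4.2.1], the degree of necessary optimality of $f$ is
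$$1-\inf\{\lambda\in[0,1]: f\text{ is necessarily optimal in }\mathcal P^\lambda\},$$
and it is 0 if this set is empty. It can be found with precision $\varepsilon$ by bisection, using $O(\log\varepsilon^{-1})$ interval tests.

Suppose that the upper bound of $f$ is positive in $\mathcal P^1$, and hence in every $\mathcal P^\lambda$. Theorems 2 and 6 then give polynomial algorithms for this degree, for shortest paths in arbitrary graphs and for cuts in planar digraphs.

An ordinary interval is a special fuzzy interval. So in each setting of Theorems 1, 3, 4 and 5, it is strongly NP-hard to decide whether the corresponding degree of possible or necessary optimality is 0 or 1.

## 5 Conclusions

We have shown that possible optimality of an element is strongly NP-complete in planar networks for shortest paths, assignments and cuts. For paths and cuts, a single common interval suffices.

Necessary optimality separates the three problems. For an element with a positive upper bound, it is polynomially solvable for paths in all graphs. For cuts it is polynomially solvable in planar digraphs but hard in general. For assignments it is hard already in planar graphs of maximum degree 3. In the hard cases, computing $\overline\delta_f$ is strongly NP-hard as well.

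Our algorithms decide whether $\overline\delta_f=0$ but do not compute this quantity. We leave open its computation for undirected shortest paths and for planar cuts, together with the case $W_f=[0,0]$ in these two settings.

## References

[1] S. Chanas, P. Zieliński, The computational complexity of the criticality problems in a network with interval activity times, *European Journal of Operational Research* 136 (2002) 541–550.

[2] S. Chanas, P. Zieliński, On the hardness of evaluating criticality of activities in a planar network with duration intervals, *Operations Research Letters* 31 (2003) 53–59.

[3] M. Desrochers, F. Soumis, A generalized permanent labelling algorithm for the shortest path problem with time windows, *INFOR* 26 (1988) 191–212.

[4] M. E. Dyer, A. M. Frieze, Planar 3DM is NP-complete, *Journal of Algorithms* 7 (1986) 174–184.

[5] J. Fortin, P. Zieliński, D. Dubois, H. Fargier, Criticality analysis of activity networks under interval uncertainty, *Journal of Scheduling* 13 (2010) 609–627.

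[6] S. Fortune, J. Hopcroft, J. Wyllie, The directed subgraph homeomorphism problem, *Theoretical Computer Science* 10 (1980) 111–121.

[7] E. C. Freuder, Complexity of k-tree structured constraint satisfaction problems, *AAAI 1990*, pp. 4–9.

[8] C. Grüne, D. Henke, B. Johannes, E. Ley, M. Merkert, J. B. Orlin, L. Wulf, On the complexity of partial inverse problems, arXiv:2612.35701, 2026.

[9] R. Hassin, Maximum flow in (s,t) planar networks, *Information Processing Letters* 13 (1981) 107.

[10] A. J. Hoffman, H. Markowitz, A note on shortest path, assignment and transportation problems, *Naval Research Logistics Quarterly* 10 (1963) 375–379.

[11] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63 (2001) 512–530.

[12] A. Kasperski, P. Zieliński, Minmax regret approach and optimality evaluation in combinatorial optimization problems with interval and fuzzy weights, *European Journal of Operational Research* 200 (2010) 680–687.

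[13] S. Khuller, J. Naor, P. Klein, The lattice structure of flow in planar graphs, *SIAM Journal on Discrete Mathematics* 6 (1993) 477–490.

[14] T.-C. Lai, J. B. Orlin, The complexity of preprocessing, Working paper, MIT Sloan School of Management, 2003.

[15] N. Lindner, P. Maristany de las Casas, P. Schiewe, Optimal forks: preprocessing single-source shortest path instances with interval data, *ATMOS 2021*, OASIcs, pp. 7:1–7:15.

[16] R. J. Lipton, R. E. Tarjan, A separator theorem for planar graphs, *SIAM Journal on Applied Mathematics* 36 (1979) 177–189.

[17] D. Lokshtanov, D. Marx, S. Saurabh, Known algorithms on graphs of bounded treewidth are probably optimal, *ACM Transactions on Algorithms* 14 (2018), Article 13.

[18] J.-C. Picard, M. Queyranne, On the structure of all minimum cuts in a network and applications, *Mathematical Programming Study* 13 (1980) 8–16.

[19] N. Robertson, P. D. Seymour, Graph minors. V. Excluding a planar graph, *Journal of Combinatorial Theory, Series B* 41 (1986) 92–114.
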